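# One Labeled Source Suffices: The Exact Number of Unlabeled Domains Needed under Latent Confounder Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction under a shift in an unobserved confounder $Z$ when only one training domain has labels. Prashant et al. (2025) posed this task and gave conditions for recovering $P(Z\mid X)$, but $P(Z\mid X)$ does not determine the test predictor. We find the exact number of unlabeled domains that do. Let $D$ be the number of features of $x$ on which the posteriors $P(Z\mid x,y)$ jointly depend. Under a stable-signal condition and a curvature condition, $D$ generic unlabeled sources identify the Bayes predictor of a generic test domain, among all models of dimension at most $D$. One more source covers every test shift with a bounded density ratio. With fewer than $D$, the data leave the prediction at any given input arbitrary. The confounder may be continuous, the features are unknown and nonlinear, and no proxy, anchor or completeness condition is needed. When a proxy is available, it lowers the count by exactly the rank of an observable Jacobian. We also give a black-box estimator that is consistent, and Hölder stable in analytic models.

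## 1 INTRODUCTION

This paper concerns out-of-distribution (OOD) prediction when a latent variable $Z$ influences both the covariates $X$ and the label $Y$, and the law of $Z$ differs between training and testing. Such a shift can change $P(Y\mid X)$, $P(X\mid Y)$ and $P(Y)$ at once. The confounder is never observed, and the test domain supplies no labels.

Existing guarantees pay for the missing information with concept variables, proxies or several labeled domains (Alabdulmohsin et al., 2023; Tsai et al., 2024; Rahiminasab et al., 2026). Prashant et al. (2025) proposed a much cheaper design, in which one domain is labeled and the others contribute only covariates. For discrete $Z$ they prove that $P(Z\mid X)$ is approximately identifiable, and they use it as the gate of a mixture of experts. Their theory does not cover the experts $P(Y\mid X,Z)$. It therefore leaves open the question behind the task: *can unlabeled domains reveal how $P(Y\mid X)$ changes, and how many are needed?*

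One might expect that they cannot, since data of this kind can always be explained by covariate shift (Proposition 1). Under our assumptions, however, enough unlabeled domains make the explanation of smallest dimension unique, and that explanation is the true one.

**Contributions.** We prove that one labeled source and $D-g$ generic unlabeled sources identify the predictor of a generic test domain, where $g$ measures what a proxy reveals and is zero without one (Theorem 1). We prove that any smaller number fails completely (Theorem 2). The argument is geometric. The outputs of a label classifier and a domain classifier trace out a manifold swept by flat pieces, and the slopes of these pieces give the test predictor. We show that generic domains create no spurious flat pieces, even when the data have only one dimension to spare. Searching for the pieces gives a stable estimator (Theorem 3).

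## 2 RELATED WORK

**Proxy Methods.** Alabdulmohsin et al. (2023) use a proxy and a concept variable. Tsai et al. (2024) can replace the concept by several labeled domains. Rahiminasab et al. (2026) weaken completeness to a rank condition across labeled domains that carry proxies. None of these results applies to one labeled domain without a proxy. Conditioning on the conditional law of a proxy, as we do when one exists, follows Nagasawa (2018).

**Domain Adaptation.** Our model is a label shift (Lipton et al., 2018) within each level set of an unknown representation. This is sparse joint shift (Chen et al., 2022) in the general form of Tasche (2023), and Assumption 2 is a local version of their rank condition. Chen et al. search over subsets of the given coordinates. Tasche compares two representations under a rank condition given both at once, which fails if the rival representation contains a coordinate of $P(Y\mid X)$. Excluding all nonlinear rivals is the main task here. Our converse uses the factorizable shifts of He et al. (2022).

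**Identifiable Representations.** Kong et al. (2022) and Li et al. (2023) recover $d$ changing latent variables from $2d+1$ and $d+1$ domains, respectively. They assume invertible mixing and conditionally independent components. Ng et al. (2025) allow dependent components, but use many labeled sources and finitely many changing parameters. Roberts et al. (2022) learn from unlabeled domains under pure label shift with anchors. To our knowledge, no earlier result gives a matching necessary and sufficient number of unlabeled domains under latent shift.

**Generic Projections.** Our notion of genericity and the dimension count in Lemma 1 follow Sauer et al. (1991). Studying the lines on an algebraic variety by projecting it to a hypersurface is classical (see Landsberg, 2001). Lemmas 2 and 3 prove the local, smooth statement that we need.

## 3 NOTATION AND PROBLEM FORMULATION

**Notation.** The input $X$ has full support in an open set $\mathbb X\subseteq\mathbb R^n$. The label lies in $[L]=\{1,\dots,L\}$ with $L\ge2$. The confounder takes values in any standard Borel space. A proxy $S\in[n_s]$ may accompany the labeled data, and $n_s=1$ means that there is none. Several labeled sources are covered by pooling them and letting $S$ be the source index.

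We write $\langle w,\mu\rangle=\int w\,d\mu$, and $\operatorname{rk}_x f$ for the rank of the derivative of $f$ at $x$. Measure-valued maps are differentiated in total variation norm.

**Definition 1 (Latent shift model).** A model consists of a law $P$ of $(X,Y,S,Z)$ with $S\perp(X,Y)\mid Z$, and bounded weights $w_0,\dots,w_{n_u}\ge0$ with $E\,w_u(Z)=1$. Domain $u$ has law $dP_u=w_u(Z)\,dP$. We require that
$$p_y(x)=P(Y=y\mid x)>0\qquad\text{and}\qquad \pi_y(x)=P(Z\in\cdot\mid x,y)$$
are $C^1$ in $x$. We observe the labeled source $P(X,Y,S)$, the unlabeled sources $P_1(X),\dots,P_{n_u}(X)$, and the test covariates $P_0(X)$. Two models are *compatible* if these laws agree. Their latent spaces may differ.

Put $p=(p_y)_y$ and $\pi=(\pi_y)_y$, and define
$$m(x)=P(Z\in\cdot\mid x)=\sum_y p_y(x)\pi_y(x),\qquad G(x)=\big(P(S=s\mid x,y)\big)_{s,y},\qquad \rho_{uy}(x)=\langle w_u,\pi_y(x)\rangle .$$
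Both $G$ and the matrix $\rho$ are linear functions of $\pi$. Let $r_u=dP_u(X)/dP(X)$ and $R=(r_u)_u$. Then
$$R(x)=\rho(x)\,p(x),\qquad P_u(Y=y\mid x)=\frac{\rho_{uy}(x)\,p_y(x)}{r_u(x)}. \tag{1}$$
The functions $G,p,R$ are observable. The goal is to recover $\rho$, which determines every $P_u(X,Y)$.

**Definition 2 (Dimension).** The *dimension* of a model is $D=\max_x\operatorname{rk}_x\pi$. Its *proxy rank* is $g=\max_x\operatorname{rk}_xG\le D$. We write $k=D-g$. A *fibre* is a level set of $\pi$.

**Definition 3 (Generic domains).** Fix measurable functions $\xi_1=1,\xi_2,\dots$ of $z$, with values in $[0,1]$, such that no nonzero finite signed measure annihilates them all. The indicators of a countable generating algebra will do. A collection of weights is *generic* if
$$w_u\propto \bar w_u+\sum_j\theta_{uj}\xi_j .$$
Here the bounded functions $\bar w_u\ge0$ are arbitrary and fixed, and the $\theta_{uj}$ are independent with densities on $[0,\varepsilon2^{-j}]$.

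Generic domains are thus arbitrarily small random perturbations of any given domains. "Almost surely" always refers to $\theta$. The law $P$ is never perturbed.

## 4 THEORY

We first state the assumptions. We then give the identifiability theorem and its converse, and show that the curvature assumption holds for broad classes of confounders.

### 4.1 Assumptions

**Assumption 1 (Regularity).** The maps $p$ and $\pi$ are $C^\infty$. On a dense open set, $\operatorname{rk}\pi=D$ and $\operatorname{rk}G=g$.

The rank requirement is automatic for analytic models on a connected $\mathbb X$.

**Assumption 2 (Stable signal).** For every $x$ in a dense open set and every neighborhood $V$ of $x$, the vectors $\{p(x'):x'\in V,\ \pi(x')=\pi(x)\}$ span $\mathbb R^L$.

In words, $X$ carries information about the label beyond what it says about the confounder. We call the signal *full* if $\operatorname{rk}(\pi,p)=D+L-1$ on a dense open set. A full signal satisfies Assumption 2, and for binary labels the two conditions are equivalent.

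**Assumption 3 (Curvature).** At least one of the following holds.

- **(a)** Along every $C^1$ curve on which $\pi$ is not constant, the measures $m(x)$ span more than $(k+1)L$ dimensions.
- **(b)** The signal is full, and $\pi$ is constant along every smooth curve on which $p$ and $m$ are affine functions of the parameter.

**Discussion.** Within a fibre, $m$ is a linear function of $p$. Assumption 3 says that $m$ bends when $x$ moves across fibres. Version (a) tolerates a weaker signal, while version (b) asks for less bending. For a full signal (a) implies (b), because an affine curve spans at most two dimensions. None of the assumptions requires that the stable or confounded features be known.

### 4.2 Identifiability

**Theorem 1 (Identifiability from one labeled source).** *Let Assumptions 1–3 hold, and let $k+1$ of the weights $w_0,\dots,w_{n_u}$ be generic. Then almost surely, for every choice of the remaining weights:*

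1. *every compatible model has dimension at least $D$;*
2. *every compatible model of dimension $D$ has the same $P_u(X,Y)$ for all $u$, and hence the same test predictor.*

*If $k=0$, neither Assumption 3 nor any generic weight is needed.*

The competing model need not be generic, and need not satisfy any of the three assumptions.

**Proof Sketch.**

1. **Every explanation consists of flat pieces.** By (1), on a fibre of any compatible model, $G$ is constant and $R$ is a linear function of $p$.
2. **Generic domains create no new flat pieces.** A rival fibre has $k$ directions in which to leave a true fibre, and must satisfy $k+1$ equations. Under (a), a dimension count at many points rules this out. Under (b), a spurious segment would give a $(k+1)\times(k+1)$ matrix $k+2$ distinct eigenvalues.
3. **The fibres determine the predictor.** On a true fibre, Assumption 2 makes the coefficients in $R=\rho p$ unique.

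The full proof is in Appendices A.1–A.4.

**Theorem 2 (Converse).** *Suppose that $n_u<k$, or that $n_u=k\ge1$ and $w_0=w_1$. Then for every $c\in(0,\infty)^L$ there is a compatible model of dimension at most $D$ with test predictor*
$$P'_0(Y=y\mid x)=\frac{c_y\,p_y(x)}{c\cdot p(x)} .$$
*Suppose further that $n_u<k$, the weights are generic, and Assumptions 1–3 hold with a full signal. Then almost surely the new model also satisfies Assumptions 1–3.*

At any fixed input, these predictors fill the open simplex. The two theorems therefore give an exact count.

**Corollary 1 (Number of unlabeled sources).** *Let Assumptions 1–3 hold, let $k=D-g\ge1$, and let the unlabeled sources be generic. Among models of dimension at most $D$, the following holds almost surely.*

| Unlabeled sources | The test predictor is identified for |
|---|---|
| $n_u\le k-1$ | no test domain |
| $n_u=k$ | a generic test domain, but not every one |
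| $n_u\ge k+1$ | all test domains simultaneously |

The dimension need not be known in advance. With a full signal and all weights generic, Lemma 3 gives
$$\max_x\operatorname{rk}_x(G,p,R)=L-1+g+\min(n_u+1,\,k).$$
This observable rank is less than $L+g+n_u$ exactly when there are enough sources, and it then equals $D+L-1$.

The next result shows why assumptions of our kind are needed.

**Proposition 1 (The covariate shift explanation).** *For any model and any $n_u$, there is a compatible model of dimension $\max_x\operatorname{rk}_x(G,m)$ in which $P'_u(Y\mid X)=P(Y\mid X)$ for all $u$. Without a proxy, it also preserves the law of $(X,Z)$ in every domain.*

This is the familiar gap between short and long regressions (Cross and Manski, 2002). It has three consequences.

- The rank and weak overlap conditions of Prashant et al. (2025) hold in the new model whenever they hold in the true one. They do not by themselves identify the predictor in the multi-source task, even when the gate is known exactly.
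- If $p$ is a smooth function of $\pi$, the new model has dimension at most $D$. Some stable signal is therefore necessary.
- The same happens if there is no proxy and $Z$ takes at most $D+1$ values. Some curvature is therefore necessary.

A confounder with many values thus helps identification, because it supplies curvature.

**Proposition 2 (Rich confounders are curved).** *Assumption 3(a) holds in each of the following cases.*

1. *The distinct members of $\{\pi_y(x)\}_{x,y}$ are linearly independent.*
2. *$Z$ has full support in $\mathbb R^d$, and $\pi_y(x)$ has density $c_y(z)\exp\{t_y(x)\cdot z+\beta_y(x)\}$ with respect to $P(Z)$, where $c_y>0$ and $t_y,\beta_y$ are $C^1$.*

The first condition is the classical criterion for identifiability of finite mixtures (Yakowitz and Spragins, 1968).

## 5 METHODOLOGY

When the signal is full, the proof yields an estimator that never reconstructs $Z$. Write $\Phi=(G,p,R)$, and let $B$ be an upper bound on the weights.

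### 5.1 Training

Estimate $p$ and $G$ by probabilistic classifiers on the labeled source. Estimate each $r_u$, $u\ge1$, by a classifier that separates source $u$ from the labeled source. Any learning method may be used.

### 5.2 Testing

Estimate $r_0$ from the test covariates, which completes an estimate $\hat\Phi$. To predict at $x_0$, take a small closed ball $N$ around $x_0$, and let $\hat\Gamma$ be the set of values of $\hat\Phi$ on a fine finite subset of $N$.

For each label $y$, search for a segment in $\hat\Gamma$ along which $p$ moves toward the vertex $e_y$. That is, let $\hat b^{\,y}$ minimize
$$\hat\Psi_y(b)=\max_{0\le\lambda\le\lambda_0}\operatorname{dist}\Big(\hat\Phi(x_0)+\lambda\big(0,\ e_y-\hat p(x_0),\ b\big),\ \hat\Gamma\Big)$$
over $b\in[-B,B]^{n_u+1}$, where $\lambda_0\in(0,1]$. Extending the segment to the vertex gives $\hat\rho_{0y}=\hat r_0(x_0)+\hat b^{\,y}_0$. Substitute this into (1).

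**Theorem 3 (Stability).** *In the setting of Theorem 1, let the signal be full. For each $x_0$ in a dense open set, the following holds almost surely, for every sufficiently small $N$ and then every sufficiently small $\lambda_0$.*

*There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that*
$$\max_y|\hat\rho_{0y}-\rho_{0y}(x_0)|\le\omega(\delta)$$
*whenever $|\hat\Phi(x_0)-\Phi(x_0)|\le\delta\le1$ and $\hat\Gamma$ is within Hausdorff distance $\delta$ of $\Phi(N)$. If $p$ and $\pi$ are real-analytic, one can take $\omega(\delta)=C\delta^\alpha$ with $\alpha>0$.*

In analytic models, a polynomial uniform rate for the classifiers therefore gives a polynomial rate for the test predictor at $x_0$, provided $r_0(x_0)>0$. The constants depend on the model, the domains and $x_0$.

## 6 EXAMPLES

We report no experiments. Instead, we verify the assumptions in two families.

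**Continuous Confounder.** Let $Z$ have any law with full support in $\mathbb R^d$, and let $P(Y\mid Z)>0$ be arbitrary. Let
$$X=\psi(\mu_Y+A_YZ+\epsilon),$$
where $\epsilon\sim\mathcal N(0,I_n)$ is independent noise and $\psi$ is a smooth diffeomorphism. All of these ingredients are unknown.

The posteriors have the form in Proposition 2(2), with $t_y(x)=A_y^\top\psi^{-1}(x)$. Let $V=\sum_y\operatorname{range}(A_y)$. In the coordinates $\psi^{-1}(x)$, the posteriors are analytic and the fibres are the translates of $V^\perp$. Hence $D=\dim V$.

Moving by $h\in V^\perp$ multiplies $p_y$ by $e^{h\cdot\mu_y}$, up to normalization. So Assumption 2 holds exactly when the projections of the $\mu_y$ onto $V^\perp$ are distinct. The signal is full exactly when they are affinely independent.

Suppose these projections are distinct. If $Z$ is scalar and the $A_y$ are equal and nonzero, then $D=1$. *One labeled and one generic unlabeled source then identify the predictor under a generic nonparametric shift of a continuous confounder.*

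If instead $Z$ is scalar and the vectors $A_y$ are linearly independent, then $L$ unlabeled sources are needed. A binary proxy with $P(S=1\mid z)$ strictly increasing replaces all of them. Indeed, the derivative of $P(S=1\mid x,y)$ in $t_y$ is a positive covariance, so $g=D$.

**Discrete Confounder.** Without a proxy, Proposition 1 rules out confounders with at most $D+1$ values. One more value can suffice.

Let $x=(t,p)$, with $t$ in the unit ball of $\mathbb R^D$, $p$ in the open simplex, and $P(Y\mid x)=p$. Let $\Lambda$ be an injective affine map from $[-1,1]^{D+1}$ into the distributions on $D+2$ points. Put $\pi_1=\Lambda(t,|t|^2)$ and $\pi_y=\Lambda(t,0)$ for $y\ge2$. The signal is full, and $m=\Lambda(t,p_1|t|^2)$.

If $p$ and $m$ are affine along a curve, then so are $t$ and $p_1|t|^2$. The cubic coefficient of the latter is $\dot p_1|\dot t|^2$. When $\dot p_1=0$, its quadratic coefficient is $p_1|\dot t|^2$. Hence $\dot t=0$, and Assumption 3(b) holds.

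## 7 CONCLUSION

Unlabeled domains can reveal how $P(Y\mid X)$ changes. Under stable signal and curvature, exactly one unlabeled source is needed for each confounded dimension that the proxy misses, and one more gives a guarantee for all test shifts.

The results require finitely many labels, continuous covariates and $D<n$. The stability bound is pointwise and its exponent is not explicit. Minimax rates, data-driven tuning and continuous labels remain open.

# Supplementary Materials

## A PROOFS

### A.1 Preliminaries

**Coordinates.** Let $f$ be a $C^1$ map from $\mathbb X$ to a Banach space. Its rank is lower semicontinuous and bounded, so it is locally constant on a dense open set. Near a point where the rank is constantly $d$, choose $d$ linear functionals of $f$ with independent gradients. Their differentials have the same joint kernel as $df$. After we complete them to coordinates on a box, $f$ depends only on these $d$ coordinates.

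Let $\mathbb X_1$ be a dense open set on which Assumptions 1 and 2 hold. Near $x_0\in\mathbb X_1$ we obtain smooth coordinates
$$(\gamma,t,\zeta)\in\mathbb R^g\times\mathbb R^k\times\mathbb R^{n-D}.$$
Here $\gamma$ consists of components of $G$ and determines $G$. The pair $(\gamma,t)$ consists of functionals of $\pi$ and determines $\pi$. We write $\gamma_0$, $t_0$ and $p_0$ for the values of $\gamma$, $t$ and $p$ at $x_0$.

**The random projection.** Define
$$W\mu=\Big(\big\langle\bar w_u+\textstyle\sum_j\theta_{uj}\xi_j,\ \mu\big\rangle\Big)_u ,$$
where $u$ ranges over the $k+1$ generic weights. Up to positive constants, the coordinates of $Wm$ are the corresponding $r_u$.

The parameter $\theta$ ranges over a compact metric space $\Theta$, and $Wm(x)$ is jointly continuous in $(\theta,x)$. Each exceptional event below is a countable union of projections of closed subsets of $\Theta\times Q$, with $Q$ $\sigma$-compact. These events are therefore Borel, and Fubini's theorem applies.

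**Flat pieces.** A *flat piece at $x_0$* is a $C^1$ submanifold $F\ni x_0$ of codimension at most $D$ on which $G$ is constant and $Wm=Cp$ for some constant matrix $C$. Call $x_0\in\mathbb X_1$ *good* if, on every flat piece at $x_0$, $\pi$ is constant near $x_0$.

If $k=0$, every point of $\mathbb X_1$ is good, because $G$ locally determines $\pi$. No generic weights are used in this case.

### A.2 Good points under Assumption 3(a)

**Lemma 1.** *Under Assumption 3(a), each $x_0\in\mathbb X_1$ is almost surely good.*

*Proof.* Let $H$ be the part of the coordinate box where $\gamma=\gamma_0$. A *slice* is a subset of $H$ obtained by fixing at least $n-D$ of the coordinates $(t,\zeta)$ at rational values. There are countably many slices, each of dimension at most $k$.

Put $K=(k+1)L+1$. We claim that almost surely there are no points $x_1,\dots,x_K$ on slices, with $m(x_1),\dots,m(x_K)$ linearly independent, that satisfy
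$$Wm(x_i)=Cp(x_i),\qquad i=1,\dots,K, \tag{2}$$
for some matrix $C$.

Independence gives a set $J$ of $K$ indices for which the matrix $(\langle\xi_j,m(x_i)\rangle)_{j\in J,\,i\le K}$ is invertible. Fix $J$ and the $K$ slices, for which there are countably many choices. Condition on all $\theta_{uj}$ with $j\notin J$.

On the open set where this matrix is invertible, (2) expresses $(\theta_{uj})_{u,\,j\in J}\in\mathbb R^{(k+1)K}$ as a smooth function of $(x_1,\dots,x_K,C)$. The domain has dimension at most
$$kK+(k+1)L=(k+1)K-1 .$$
The image is therefore Lebesgue null, which proves the claim.

Now let $F$ be a flat piece at $x_0$. After shrinking, $F\subseteq H$ is a $C^1$ graph over a box in at least $n-D$ of the coordinates. The points of $F$ that lie on slices are dense in $F$. Linear independence is an open condition, so the claim implies that $m(F)$ spans at most $K-1$ dimensions. Any two points of $F$ are joined by a $C^1$ curve in $F$. By Assumption 3(a), $\pi$ is constant on $F$. ∎

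### A.3 Good points under Assumption 3(b)

The preceding count needs many independent measures, which Assumption 3(b) does not supply. The next lemma replaces it.

**Lemma 2.** *Let $M\subseteq\mathbb R^e$ be open, and let $a:M\to\mathbb R^e$ and $\varphi:M\to\mathbb R$ be smooth. Let $s_1,\dots,s_{e+1}$ be distinct regular values of $\varphi$. For Lebesgue-almost every $\vartheta\in\mathbb R^e$, there are no points $q_i\in\varphi^{-1}(s_i)$ for which the $e+1$ vectors $a(q_i)+s_i\vartheta$ all coincide.*

*Proof.* Each $M_i=\varphi^{-1}(s_i)$ is empty or a manifold of dimension $e-1$. On $\Omega=\mathbb R^e\times\mathbb R^e\times\prod_iM_i$, define
$$h(\vartheta,b,q)=\big(a(q_i)+s_i\vartheta-b\big)_{i\le e+1}.$$
For a set $I$ of scalar components of $h$, let $\Omega_I$ be the set where these components vanish and have independent differentials. Each $\Omega_I$ is a smooth submanifold. By Sard's theorem, almost every $\vartheta$ is a regular value of the first projection $\Omega_I\to\mathbb R^e$ for every $I$.

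Suppose that $h$ has a zero $o$ over such a $\vartheta$. Choose $I$ so that its differentials at $o$ form a basis for the span of the differentials of all components. Then $o\in\Omega_I$ and $T_o\Omega_I=\ker dh(o)$. Hence $\ker dh(o)$ projects onto $\mathbb R^e$.

Choose a linear right inverse $\dot\vartheta\mapsto(\dot\vartheta,A\dot\vartheta,\dot q)$ of this projection, where $A$ is an $e\times e$ matrix. For all $\dot\vartheta$ and $i$,
$$(A-s_i\,\mathrm{Id})\,\dot\vartheta=da(\dot q_i)\in da(T_{q_i}M_i).$$
The space on the right has dimension at most $e-1$. Thus $A$ has the $e+1$ distinct eigenvalues $s_i$, which is impossible. ∎

Define
$$\mathbb X_0=\{x\in\mathbb X_1:\operatorname{rk}_x(G,p,m)=D+L-1\}.$$
This set is open, because $(G,p,m)$ is a smooth function of $(\pi,p)$ and so cannot have larger rank.

Under Assumption 3(b) it is also dense. Otherwise there is an open set on which $(\pi,p)$ has rank $D+L-1$ and $(G,p,m)$ has a smaller constant rank. A level set of $(G,p,m)$ then contains a smooth curve on which $\pi$ has nonzero derivative. This contradicts Assumption 3(b).

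Put $\Phi_W=(G,p,Wm)$. Given $x_0$, fix a countable dense set $\mathcal V$ of nonzero vectors in $\{v:\sum_yv_y=0\}$ that contains every $e_y-p_0$.

**Lemma 3.** *Under Assumption 3(b), the following hold almost surely for each $x_0\in\mathbb X_0$.*

1. *If $W$ is formed from any number $e$ of generic weights, then $\operatorname{rk}_{x_0}\Phi_W=L-1+g+\min(e,k)$.*
2. *For $e=k+1$, there is a neighborhood $N_0$ of $x_0$ with the following property. Suppose $v\in\mathcal V$, $b\in\mathbb R^{k+1}$, $\lambda_0>0$, and the segment*
$$\sigma=\{\Phi_W(x_0)+\lambda(0,v,b):0\le\lambda\le\lambda_0\}$$
*lies in $\Phi_W(N_0)$. Then $\pi(x)=\pi(x_0)$ for every $x\in N_0$ with $\Phi_W(x)\in\sigma$.*
3. *For $e=k+1$, the point $x_0$ is good.*

*Proof.* Since $\operatorname{rk}_{x_0}(\pi,p)=D+L-1$, we may include $p_1,\dots,p_{L-1}$ among the coordinates $\zeta$. Then $m$ and $\Phi_W$ are functions of $(\gamma,t,p)$. The definition of $\mathbb X_0$ says that $\partial_tm$ is injective at $x_0$.

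(1) Choose a set $J$ of $k$ indices for which $\Xi=(\langle\xi_j,\partial_{t_i}m(x_0)\rangle)_{j\in J,\,i\le k}$ is invertible. Conditionally on the other coefficients, $W\partial_tm(x_0)$ is a constant matrix plus $(\theta_{uj})_{u,\,j\in J}\,\Xi$. It therefore has a density, and almost surely has rank $\min(e,k)$. The derivative of $\Phi_W$ is block triangular, which gives the formula.

(2) By (1), $\Phi_W$ is an immersion at $x_0$ as a function of $(\gamma,t,p)$. Choose a smaller box $N_0$ on which it is an embedding in these variables. A segment $\sigma\subseteq\Phi_W(N_0)$ then pulls back to a smooth curve $(\gamma_0,t(\lambda),p_0+\lambda v)$ with $t(0)=t_0$. We show that $m$ is affine along every such curve.

Fix $v\in\mathcal V$ and an index $j$. Let $M\subseteq\mathbb R^{k+1}$ be the open set of $(t,\lambda)$ with $\lambda>0$ for which $(\gamma_0,t,p_0+\lambda v)$ lies in the original box. On $M$, define
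$$\Delta(t,\lambda)=\frac{m(\gamma_0,t,p_0+\lambda v)-m(x_0)}{\lambda},\qquad \varphi=\langle\xi_j,\Delta\rangle .$$
Neither function depends on $\theta$. By Sard's theorem, we may fix a countable dense set of regular values of $\varphi$.

Condition on all coefficients except $\vartheta=(\theta_{uj})_u\in\mathbb R^{k+1}$. Then $W\Delta=a+\varphi\,\vartheta$ for a fixed smooth map $a$. By Lemma 2, almost surely $\varphi$ takes at most $k+1$ of the chosen regular values on any level set of $W\Delta$. By the intermediate value theorem, $\varphi$ is then constant on every connected subset of such a level set. Almost surely this holds for all $v$ and $j$ at once.

Along the pulled-back curve, $W\Delta=b$ for $\lambda>0$. Hence every $\langle\xi_j,\Delta\rangle$ is constant there, and so is $\Delta$. Thus both $m$ and $p$ are affine along the curve. Lift the curve to $\mathbb X$ by holding the remaining coordinates fixed. By Assumption 3(b), $\pi$ is constant along it. Finally, any $x\in N_0$ with $\Phi_W(x)\in\sigma$ has its coordinates $(\gamma,t,p)$ on this curve.

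(3) Let $F$ be a flat piece at $x_0$. Since $\Phi_W$ has rank $D+L-1$ and $F$ has codimension at most $D$, the restriction $\Phi_W|_F$ has rank at least $L-1$ at $x_0$. On $F$ we have $\Phi_W=(G(x_0),p,Cp)$. So, after shrinking $F$ inside $N_0$, the map $p|_F$ is a submersion into the simplex. In particular it is open, and $p(F)$ contains a ball around $p_0$.

Take $x\in F$ with $p(x)$ in this ball and $p(x)-p_0\in\mathcal V$. The segment from $\Phi_W(x_0)$ to $\Phi_W(x)$ lies in $\Phi_W(F)$, so $\pi(x)=\pi(x_0)$ by (2). Such points are dense in $F$ near $x_0$, and continuity finishes the proof. ∎

### A.4 Proof of Theorem 1

Apply Lemma 1 or Lemma 3 at each point of a countable dense subset of $\mathbb X_1$ or $\mathbb X_0$. Almost surely, the good points are dense in $\mathbb X$. This event involves only the generic weights. For $k=0$ it holds surely.

Consider a compatible model of dimension at most $D$, with posteriors $\pi'$ and matrix $\rho'$. By continuity and full support, it has the same $G,p,R$ at every point. Let $x_0$ be a good point near which $\pi'$ has constant rank. Such points are dense.

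The local level set $F$ of $\pi'$ through $x_0$ is a $C^1$ submanifold of codimension $\operatorname{rk}_{x_0}\pi'\le D$. On $F$, the function $G$ is constant and $R=\rho'(x_0)p$. Hence $F$ is a flat piece, and near $x_0$ it lies in the true fibre.

The true fibre has codimension exactly $D$. It follows that $\operatorname{rk}_{x_0}\pi'=D$, which proves the first statement. It also follows that $F$ contains a neighborhood of $x_0$ in the true fibre. On that neighborhood,
$$\rho'(x_0)\,p(x)=R(x)=\rho(x_0)\,p(x).$$
Assumption 2 gives $\rho'(x_0)=\rho(x_0)$, including the rows of the non-generic weights. By density and continuity, $\rho'=\rho$ on $\mathbb X$. Since $dP_u(X,Y)=\rho_{uY}(X)\,dP(X,Y)$, the second statement follows. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Suppose that $n_u<k$. Define
$$\rho'_{0y}=\frac{c_y\,r_0}{c\cdot p},\qquad \rho'_{uy}=r_u\quad(u\ge1),\qquad T=\Big(G,\ \frac{r_0}{c\cdot p},\ r_1,\dots,r_{n_u}\Big).$$
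The entries of $\rho'$ are bounded by some $B'$, and $\rho'p=R$.

Keep the law of $(X,Y,S)$. Given these variables, draw independently
$$E_u\sim\operatorname{Bernoulli}\big(\rho'_{uY}(X)/B'\big),\qquad U\sim\mathcal N(T(X),I).$$
Set $Z'=(S,E_0,\dots,E_{n_u},U)$ and $w'_u(Z')=B'E_u$.

Since $S$ is a function of $Z'$, we have $S\perp(X,Y)\mid Z'$. Also $E[w'_u\mid x,y]=\rho'_{uy}(x)$, so $E[w'_u\mid x]=r_u(x)$ and $E\,w'_u=1$. The new model is therefore compatible, and (1) gives the stated predictor. Its posteriors are smooth functions of $T$, so its dimension is at most $g+n_u+1\le D$.

If $n_u=k$ and $w_0=w_1$, delete source 1, apply this construction, and then set $w'_1=w'_0$.

It remains to check the assumptions for the new model. The Gaussian coordinate ensures that $\pi'$ and $T$ have the same rank and the same level sets. The $U$-marginal of $m'(x)$ is $\mathcal N(T(x),I)$. Distinct Gaussians are linearly independent, so Assumption 3(a) holds.

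The maps $(T,p)$ and $(G,p,R)$ are smooth functions of each other. The true model satisfies Assumption 3(b), since its signal is full. By Lemma 3(1), these maps almost surely have the largest possible rank, $L+g+n_u$, on a dense open set. There $\operatorname{rk}T=g+n_u+1$. So the new model satisfies Assumption 1 and has a full signal. ∎

In Corollary 1, the positive statements follow from Theorem 1, with $w_0$ counted among the generic weights when $n_u=k$. The negative statements follow from Theorem 2. ∎

### A.6 Proofs of Propositions 1 and 2

*Proposition 1.* Given $(X,Y,S)$, draw $\tilde Z\sim m(X)$. Set $Z'=(S,\tilde Z)$ and $w'_u(Z')=w_u(\tilde Z)$. Then $\rho'_{uy}=\langle w_u,m\rangle=r_u$. So the model is compatible, and $P'_u(Y\mid X)=P(Y\mid X)$ by (1). Its posteriors are the product measures $P(S\mid x,y)\otimes m(x)$, which jointly have the rank of $(G,m)$. Finally, $(X,\tilde Z)$ has the law of $(X,Z)$ in every domain. ∎

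*Proposition 2.* Suppose that $\pi$ is not constant along a $C^1$ curve, and that $m$ spans a finite-dimensional space there. We derive a contradiction in both cases.

(1) The space is spanned by finitely many $m(x_i)$, so it lies in the span of finitely many posteriors. Each $m(x)$ gives positive weight to every $\pi_y(x)$. By linear independence, all posteriors along the curve belong to this finite set. By continuity they are constant, a contradiction.

(2) Shrink the parameter range to a compact interval $I$ on which each $t_y$ is either constant or has nowhere vanishing derivative. Call labels of the second kind *moving*. We can arrange that at least one label is moving. Shrinking again, choose $z_0\in\mathbb R^d$ with $|\dot t_y\cdot z_0|\ge1$ on $I$ for every moving $y$.

The measures $\sum_{y\text{ moving}}p_y\pi_y$ also span a finite-dimensional space. Their densities are
$$f(\lambda,z)=\sum_{y\text{ moving}}p_y(\lambda)\,c_y(z)\,e^{t_y(\lambda)\cdot z+\beta_y(\lambda)}.$$
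Expand these measures in a basis. The coefficients are continuous in $\lambda$. Comparing densities at rational $\lambda$ shows that, for $P$-almost every $z$, the function $f(\cdot,z)$ lies in the span of these finitely many coefficient functions. By equivalence of norms, there is $\kappa>0$ with
$$\int_If(\lambda,z)\,d\lambda\ge\kappa\max_If(\cdot,z)\qquad\text{for almost every }z .$$

Now let $s$ be large and $|z-sz_0|<1$. This set of $z$ has positive probability. The logarithmic derivative in $\lambda$ of each summand has constant sign and absolute value at least $s/2$. Hence $\int_If\le(2L/s)\max_If$. This is a contradiction once $s>2L/\kappa$. ∎

### A.7 Proof of Theorem 3

Take $x_0\in\mathbb X_0$ and $N\subseteq N_0$. For $k\ge1$, Assumption 3(b) holds because the signal is full, so Lemma 3 applies. For $k=0$, the density of $\mathbb X_0$ and the conclusion of Lemma 3(2) are immediate, because $G$ locally determines $\pi$.

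Fix $y$, and put $v=e_y-p_0$ and $b^*=\rho(x_0)v$. Then $b^*_u=\rho_{uy}(x_0)-r_u(x_0)\in[-B,B]$. Define $\Psi$ in the same way as $\hat\Psi_y$, using $\Phi(x_0)$, $p_0$ and the compact set $\Phi(N)$.

For small $\lambda_0$, the fibre through $x_0$ contains a curve in $N$ with $p=p_0+\lambda v$ for $0\le\lambda\le\lambda_0$. By (1), $\Psi(b^*)=0$.

Conversely, suppose $\Psi(b)=0$. The segment with slope $b$ then lies in $\Phi(N)$. Applying Lemma 3(2) to its generic coordinates gives $\pi=\pi(x_0)$ at all its preimages in $N$. At these points $R=\rho(x_0)(p_0+\lambda v)$, so $b=b^*$. Thus $b^*$ is the only zero of the continuous function $\Psi$.

The errors in the base point, the direction and the set each contribute at most $\delta$, so $|\hat\Psi_y-\Psi|\le3\delta$. Consequently $\Psi(\hat b^{\,y})\le6\delta$, and
$$|\hat\rho_{0y}-\rho_{0y}(x_0)|\le\delta+\sup\big\{|b-b^*|:\ b\in[-B,B]^{n_u+1},\ \Psi(b)\le6\delta\big\}.$$
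By compactness, the right side tends to zero with $\delta$.

For the rate we use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4): if $f$ and $h$ are continuous subanalytic functions on a compact subanalytic set, and $h$ vanishes wherever $f$ does, then $|h|\le C|f|^\alpha$ for some $C,\alpha>0$.

In an analytic model, $\Psi^2$ is obtained from an analytic function by minimizing over a closed ball and maximizing over a closed interval. Hence $\Psi$ is subanalytic. Take $f=\Psi$ and $h=|b-b^*|$. Decreasing $\alpha$ so that $\alpha\le1$ and it serves all labels gives $\omega(\delta)=C\delta^\alpha$. ∎

## B DISCUSSION OF THE ASSUMPTIONS

| | This paper | Prashant et al. (multi-source task) | Tsai et al. (multi-domain setting) |
|---|---|---|---|
| Labeled sources | one | one | several |
| Proxy | optional | none | in training and testing |
| Number of domains governed by | $D-g$ | number of values of $Z$ | number of values of $Z$ |
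| Main conditions | stable signal, curvature, minimal dimension | rank, weak overlap | rank or completeness, bridge function |
| Object identified | test predictor | $P(Z\mid X)$, approximately | test predictor |

These conditions are not nested. Ours use the geometry of continuous covariates and a low-dimensional family of posteriors, which the other two do not require. In return, the number of domains stays finite when $Z$ is continuous.

Some restriction on competing models is unavoidable, by Proposition 1. Minimal dimension plays the role that the rank condition plays for discrete confounders. The proof uses little about the competitor: it applies to any $C^1$ matrix $\rho'$ with $\rho'p=R$ and $\operatorname{rk}(G,\rho')\le D$. It therefore also covers competitors whose confounder is a deterministic function of $(X,Y)$, provided they meet this rank bound.

Finally, a full-rank proxy for a discrete confounder makes $G$ an injective linear image of $\pi$, so $k=0$. Every compatible model with a full-rank proxy then has dimension $D$. Under Assumptions 1 and 2, Theorem 1 thus also identifies the predictor exactly in the proxy task of Prashant et al. (2025), without weak overlap.
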